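# When More Assets Cannot Hurt: A Classification of Rotation-Equivariant Portfolio Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimated mean-variance portfolios have been found to improve with the number of assets ($N$) once it exceeds the number of observations ($T$). We determine when this is guaranteed. Consider any rotation-equivariant rule based on the sample mean and covariance that, outside a closed null set, is continuous and has a positive in-sample mean. For $T\ge2$ and $N\ge 2T+3$ there are two possibilities. Either, with positive probability in some Gaussian market, the $N$-asset portfolio has a negative Sharpe ratio while every $(N-1)$-asset portfolio has a positive one. Or the rule is, up to leverage, a determinant-weighted average of classical Markowitz portfolios with at most $T$ assets. Exactly $T$ such averages are independent of the units of returns. When assets are added at random to a suitably drawn core, each of these has a constant out-of-sample mean and a nonincreasing, convex variance for $N\ge T$, in every market where these moments exist.

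## 1 Introduction

Markowitz (1952) showed that an investor who knows the mean $\mu$ and covariance $\Sigma$ of returns should hold a portfolio proportional to

$$\Sigma^{-1}\mu .$$

Such an investor never loses from being offered another asset. One who estimates $\mu$ and $\Sigma$ from $T$ observations can lose a great deal, and plug-in portfolios collapse as the complexity $c=N/T$ approaches one.

Hellum, Jensen, Kelly, and Malamud (2026), henceforth HJKM, document that performance recovers for $c>1$ and then keeps rising. They support this with a limit theorem for i.i.d. returns, read it as evidence of a high-dimensional factor structure, and leave open how shrinkage methods other than ridge behave. Their findings raise a more basic question. For which portfolio rules is the gain from more assets a property of the rule, valid whatever the market?

We answer this question for rotation-equivariant rules, a class that includes ridge, eigenvalue shrinkage, principal components, and the pseudo-inverse. Rules may be nonlinear in the sample mean and may tune themselves to the data. Apart from a closed null set of samples, we require continuity and a positive in-sample mean. All results are exact in finite samples.

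Our first and main result is a classification. Say that a rule has a *reversal* if, with positive probability in some Gaussian market, its $N$-asset portfolio has a negative expected return although all of its $(N-1)$-asset portfolios have positive ones. For $T\ge2$ and $N\ge2T+3$, a rule based on the sample mean and covariance avoids reversals if and only if it is proportional to a *determinantal fund*. This is an explicit weighted average of classical Markowitz portfolios, each holding at most $T$ assets. Exactly $T$ funds are independent of the units of returns, and the ridgeless portfolio is one of them.

Second, we find the shape of the complexity curve. Draw a core of at most $T$ assets with determinantal probabilities, and add the other assets in uniformly random order. For $N\ge T$, each addition weakly benefits every risk-averse holder of the fund, without any model for returns. For the $T$ unit-free funds, the reductions in variance are diminishing. The same is true of minimum variance portfolios, and of ridge portfolios whose penalty grows as assets arrive.

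Third, we show that the guarantee survives a ban on short sales for $N>T$, provided the ordering and the ridge penalty may depend on the sample.

Why should so weak a requirement determine the rule? Avoiding reversals forces the large portfolio to be a mixture of its leave-one-out versions. Adding a few assets with tiny returns reveals the mixing weights. The resulting identities must hold for every way of splitting the data into assets, and only determinants satisfy them.

### 1.1 Literature Review

Existing theories of the virtue of complexity fix an estimator and a model for returns, and then take limits. Examples are Kelly et al. (2024), Didisheim et al. (2024), Lu et al. (2024), and Chang et al. (2026). Nagel (2025) questions the economic reading of such results, and Chen et al. (2021) show that regression risk can have many peaks as features are added. We instead ask which estimators improve in all markets.

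That determinantal averages have the mixture property is essentially known. Ben-Tal and Teboulle (1990) write least squares as such an average, an idea that goes back to Jacobi. Dereziński and Warmuth (2018) prove the leave-one-out identity for volume sampling, and Dereziński et al. (2019) split a volume sample into a determinantal core and independent draws. Rhee et al. (2026, Section 8.5) show that squared loss is monotone along nested volume samples. For shrinkage, the relevant formulas are in Rodomanov and Kropotov (2020), Mutný et al. (2020), and Dereziński et al. (2020), who also rescale the penalty. Equation (5) and the martingale statements in Theorem 2 adapt this work to portfolios.

To our knowledge, the converse (Theorem 1), the convexity of the complexity curve, and the long-only result (Theorem 3) are new. The proof of the converse borrows the idea of a frame function from Gleason (1957), and that of a rank-one affine function from the theory of null Lagrangians (Ball et al., 1981). The convexity argument is a variance analogue of an entropy argument of Cryan et al. (2021).

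## 2 Funds of Classical Portfolios

### 2.1 Setting and Methods

A training sample is a matrix $X$ with $T\ge2$ rows and one column $x_i$ for each asset. Let $\mathbf 1\in\mathbb R^T$ be the vector of ones, and let $\iota$ be the vector of ones indexed by assets. The sample moments are $\hat\mu=X'\mathbf 1/T$ and $\hat\Sigma=X'X/T-\hat\mu\hat\mu'$. A subscript $S$ restricts to a set of assets, and restricted objects are padded with zeros when added.

Let $a$ be either $\hat\mu$ or $\iota$. The ridge portfolio on $S$ minimizes $w'\hat\Sigma w+z\|w\|^2$ subject to $a'w=1$:

$$w_S(z)=\frac{(\hat\Sigma_S+zI)^{-1}a_S}{a_S'(\hat\Sigma_S+zI)^{-1}a_S}.\tag{1}$$

For $a=\hat\mu$ this is the Markowitz portfolio scaled to an in-sample mean of one. For $a=\iota$ it is the minimum variance portfolio (MVP).

Call $S$ *nondegenerate* if $a_S$ and the columns of $\hat\Sigma_S$ span $T$ dimensions. For $a=\hat\mu$, this says that $X_S$ has rank $T$. On such a set the *ridgeless* portfolio, the limit of (1) as $z\to0$, is the least-norm portfolio with $a'w=1$ and zero sample variance.

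### 2.2 Portfolios When $c\le1$

For a nonempty set $B$ of assets, use the adjugate matrix to define

$$h_B=\operatorname{adj}(\hat\Sigma_B)\,a_B,\qquad d_B=a_B'h_B .$$

The adjugate is positive semidefinite, so $d_B\ge0$, and $h_B=0$ whenever $d_B=0$. If $d_B>0$, then $v_B=h_B/d_B$ is the classical plug-in portfolio on $B$, with no shrinkage.

### 2.3 Portfolios When $c>1$

Let $V$ be an orthonormal basis of $a_S^\perp$. For any vector $s$,

$$\operatorname{adj}(\hat\Sigma_S+\operatorname{diag}s)\,a_S=\sum_{B\subseteq S}h_B\prod_{i\in S\setminus B}s_i,\tag{2}$$

$$\|a_S\|^2\det\!\big(V'(\hat\Sigma_S+\operatorname{diag}s)V\big)=\sum_{B\subseteq S}d_B\prod_{i\in S\setminus B}s_i.\tag{3}$$

To get (2), expand $\det(A+\operatorname{diag}s)$ in principal minors of $A$ and differentiate in $A$. Multiplying (2) by $a_S'$ gives (3). On a nondegenerate set, $V'\hat\Sigma_SV$ has rank $T-1$. Hence $\sum_{|B|=k}d_B$ is positive for $k\le T$ and zero for $k>T$.

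Given $\gamma_1,\dots,\gamma_T\ge0$, not all zero, the *determinantal fund* on a set $S$ of $N\ge T$ assets is

$$w_S^\gamma=\frac{H_S}{D_S},\qquad (H_S,D_S)=\sum_{k=1}^T\gamma_k\binom Nk^{-1}\sum_{B\subseteq S,\ |B|=k}(h_B,d_B).\tag{4}$$

It is a weighted average of the classical portfolios $v_B$. By (2), the choice $\gamma_k=\binom Nkz^{-k}$ gives the ridge portfolio at size $N$.

The *$k$-fund* has only $\gamma_k$ positive. The $T$-fund is the ridgeless portfolio, and the $1$-fund with $a=\iota$ is the $1/N$ portfolio. In general, let $\theta$ be the eigenvalues of $\hat\Sigma_S$ and $e_k$ the elementary symmetric polynomials. By (2), the $k$-fund multiplies the component of $a_S$ along the $j$th eigenvector by $e_{k-1}(\theta_{-j})$, up to a common scale.

For $N>T$, both $H_S$ and $D_S$ are simple averages of their leave-one-out values. Therefore

$$w_S^\gamma=\sum_{i\in S}\pi_i\,w^\gamma_{S\setminus i},\qquad \pi_i=\frac{D_{S\setminus i}}{N D_S},\qquad\sum_{i\in S}\pi_i=1,\tag{5}$$

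where terms with $\pi_i=0$ are omitted.

## 3 Theory

We now consider arbitrary rules. No relation between the rules at the two sizes is assumed.

**Assumption 1** *We have $T\ge2$ and $N\ge2T+3$. For $n\in\{N-1,N\}$, the rule $w_n$ maps $T\times n$ samples to portfolios in $\mathbb R^n$, and:*

1. *$w_n(XO)=O'w_n(X)$ for every orthogonal matrix $O$;*
2. *outside a closed set of measure zero, $w_n$ is continuous and $\hat\mu'w_n>0$;*
3. *$w_n$ depends on $X$ only through $(\hat\mu,\hat\Sigma)$.*

Part 1 is the usual equivariance condition in covariance shrinkage (Ledoit and Wolf, 2017). We scale both rules so that $\hat\mu'w_n=1$, which leaves Sharpe ratios given the sample unchanged. Write $w=w_N(X)$, and let $w^{-i}$ be the portfolio that $w_{N-1}$ selects when asset $i$ is removed.

The rules have a *reversal* if, for some $\mu$ and $\Sigma\succ0$, a sample of i.i.d. $\mathcal N(\mu,\Sigma)$ returns satisfies

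$$\mu'w<0<\mu'w^{-i}\quad\text{for all }i=1,\dots,N$$

with positive probability.

**Theorem 1 (Classification)** *Under Assumption 1, the following are equivalent.*

- *(a) The rules have no reversal.*
- *(b) For almost every sample there are probabilities $\pi_i(X)$ such that $U(w)\ge\sum_i\pi_i\,U(w^{-i})$ for every concave function $U$ of the portfolio weights.*
- *(c) For some $\gamma$, both rules equal the determinantal fund $w^\gamma$ with $a=\hat\mu$ almost everywhere.*

*Without part 3 of Assumption 1, (a) still implies that $w_{N-1}$ is almost everywhere proportional to $\sum_{|B|\le T}\phi_{|B|}(X_B)$ for some polynomial maps $\phi_k:\mathbb R^{T\times k}\to\mathbb R^k$.*

Condition (a) only excludes an extreme failure. Condition (b) supplies one lottery over the omitted asset that works for all risk-averse investors and all beliefs about future returns. By the theorem, any rule that meets the first standard meets the second.

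### 3.1 The Role of Shrinkage

Call a rule *unit-free* if multiplying all returns by a positive constant leaves relative weights unchanged.

**Corollary 1** *Let Assumption 1 hold.*

1. *The unit-free rules without reversals are exactly the $k$-funds, $k=1,\dots,T$.*
2. *There is a reversal if $w_{N-1}$ always lies in the range of $\hat\Sigma$, as pseudo-inverse and principal component portfolios do.*
3. *There is a reversal if $w_{N-1}$ is a ridge portfolio whose penalty $z(\hat\mu,\hat\Sigma)>0$ is not almost everywhere constant.*
4. *No rules scaled to $\hat\mu'w_n=1$ satisfy (b) with $\pi_i\equiv1/N$.*

Part 2 covers the portfolio $\hat\Sigma^+\hat\mu$ that HJKM use when $z=0$. It is orthogonal to the ridgeless limit, as Chang et al. (2026) point out for the MVP. The last sentence of Theorem 1 also applies to rules that choose between two or more fixed penalties, each with positive probability, as cross-validation on a grid does. Such a rule is not a single rational function of the data, so under parts 1 and 2 of Assumption 1 it has a reversal.

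Even a fixed penalty needs a small correction. If $w_{N-1}$ is ridge, it weights $h_B$ by $z^{-|B|}$. The matching $w_N$ must then weight $h_B$ by $(N-|B|)z^{-|B|}$, which is not a ridge portfolio when $T\ge3$. Theorem 2 shows that ridge regains the guarantee if its penalty follows the random arrival of assets.

### 3.2 The Role of Ordering

Part 4 of Corollary 1 shows that an exact guarantee for scaled rules cannot use a completely uniform ordering of assets. It is enough to change how the first few assets are drawn.

Fix a universe of $M>T$ assets. The *core ordering* for $\gamma$ first draws a set $B$, with $|B|\le T$, with probability proportional to $\gamma_{|B|}d_B/\binom M{|B|}$. It then lists the remaining assets in uniformly random order. Let $S_N$ be the first $N$ assets.

**Theorem 2 (Diminishing Gains)** *Let $a\in\{\hat\mu,\iota\}$, and fix any sample for which the universe is nondegenerate. Expectations are over the ordering, and $\Sigma$ is any positive semidefinite matrix.*

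1. *For every fund, $E[w^\gamma_{S_{N-1}}\mid S_N]=w^\gamma_{S_N}$ for $T<N\le M$. Hence $E[U(w^\gamma_{S_N})]$ is nondecreasing in $N$ for every concave $U$.*
2. *For every $k$-fund, $E[w_{S_N}'\Sigma w_{S_N}]$ is nonincreasing and convex in $N\in\{T,\dots,M\}$.*
3. *Fix $\lambda>0$ and draw the core with probability proportional to $\lambda^{-|B|}d_B$. Give the other assets independent uniform arrival times in $[0,1]$. Let $w(q)$ be the ridge portfolio with penalty $q\lambda$ on the assets present at time $q$. On $(0,1]$, $E[w(q)]$ is constant, $E[U(w(q))]$ is nondecreasing for every concave $U$, and $E[w(q)'\Sigma w(q)]$ is convex.*

The theorem holds sample by sample. It can therefore be averaged over any joint distribution of the sample and the next return $R_{T+1}$, provided the sample is almost surely nondegenerate and portfolio returns have finite second moments. Taking $\Sigma=R_{T+1}R_{T+1}'$ in parts 2 and 3 shows that the out-of-sample variance is nonincreasing and convex, while the mean is constant. If that mean is positive, the Sharpe ratio of returns pooled across orderings is nondecreasing. Neither independence nor stationarity is needed.

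Proposition 2 in Appendix A gives a sufficient condition for a gain under a completely uniform ordering.

### 3.3 The Role of Constraints

Short-sale constraints (Jagannathan and Ma, 2003) break rotation equivariance, and (2) no longer describes the optimum. The mixture property nevertheless survives.

Let $w_S^+(z)$ minimize $w'\hat\Sigma w+z\|w\|^2$ over portfolios on $S$ with $a'w=1$ and $w\ge0$. At $z=0$, take the minimizer of least norm. Call $S$ *feasible* if $a_i>0$ for some $i\in S$.

**Theorem 3 (Long-Only Portfolios)** *For every sample, every feasible $S$ with $|S|>T$, and every $z\ge0$, the portfolio $w_S^+(z)$ is a convex combination of portfolios $w^+_{S\setminus i}(z')$ with $S\setminus i$ feasible and $0\le z'\le z$.*

Starting from the full universe and iterating gives a random ordering of assets and a nondecreasing schedule of penalties, both determined from the sample. Along them, every concave objective is nondecreasing in expectation for $N\ge T$. If $z=0$, no penalty is ever used. Unlike in Theorem 2, assets beyond the first $T$ need not arrive in uniform order.

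### 3.4 Economic Interpretation

For $k=1$ and $a=\iota$, the core is one uniformly drawn asset and the fund is $1/N$. Theorem 2 then says that naive diversification pays at a diminishing rate, as in Samuelson (1967) and Evans and Archer (1968). For $k=T$, it says the same of the ridgeless portfolio. The first fund diversifies across single assets, and the second across noisy $T$-asset portfolios. Theorem 1 shows that, under Assumption 1, diversification of this kind is the only possible source of a guaranteed gain.

It follows that a rising complexity curve is not in itself evidence of many factors. Theorem 2 applies equally with no factors, one factor, or thousands. Nor is the point confined to core orderings. In the one-factor market $\Sigma=\sigma^2I+\beta\iota\iota'$, the ridgeless MVP has variance $\beta+\sigma^2\|w_S\|^2$. Because this portfolio has least norm, its variance is nonincreasing along every ordering once the asset set is nondegenerate.

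The results have limits. They concern the direction of the curve, and do not rank Markowitz, the MVP, and $1/N$. Theorem 1 does not cover $T<N<2T+3$, and it does not say that reversals are large or frequent. A rule with reversals may still improve on average in a particular market.

## 4 Conclusion

Among regular, rotation-equivariant mean-variance rules with $N\ge2T+3$, only determinantal funds are guaranteed to gain from an additional asset. Under a core ordering, the unit-free funds have a constant mean and a nonincreasing, convex variance, whatever the structure of returns. Evidence about that structure must therefore come from the size of the gains and the level they reach.

# Appendix

## A Additional Results

Theorem 1 compares portfolios given the sample. The next result concerns investors who average over samples. If all investors with increasing concave utility prefer the larger portfolio in every i.i.d. market, then risk-neutral investors do, and this already forces the same conclusion.

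**Proposition 1** *Let the rules satisfy Assumption 1, with any scaling. Suppose they are defined at every sample, and that their weights stay bounded when the returns at any fixed set of dates are multiplied by $s\to\infty$. If some probabilities $\pi_i(X)$ satisfy*

$$E[R_{T+1}'w]\ge E\Big[\sum_i\pi_i\,R_{T+1}'w^{-i}\Big]$$

*in every i.i.d. market with finitely many states, then the rescaled rules satisfy (c).*

**Proof.** The rules ignore the order of dates, so we may average $\pi$ over these orders. Then $\Delta(X)=w-\sum_i\pi_iw^{-i}$ is symmetric in the rows of $X$.

For a finitely supported law $F$ and a vector $r$, put $F_\eta=(1-\eta)F+\eta\,\delta_{r/\eta}$. As $\eta\to0$, the mean of $F_\eta$ tends to $\mu(F)+r$, and $E_{F_\eta}\Delta\to E_F\Delta$ by boundedness. Thus $(\mu(F)+r)'E_F\Delta\ge0$ for every $r$, so $E_F\Delta=0$.

As in Halmos (1946), let $F$ put masses $p_1,\dots,p_T$ on the rows of a sample $X$ with distinct rows. Then $E_F\Delta$ is a homogeneous polynomial in $p$ whose coefficient on $p_1\cdots p_T$ is $T!\,\Delta(X)$. Hence $\Delta(X)=0$, which excludes reversals. □

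**Proposition 2** *Let $w$ be the ridgeless portfolio on a nondegenerate set $S$. Let $P$ be the orthogonal projection onto $\ker\hat\Sigma_S\cap a_S^\perp$, and suppose all $P_{ii}>0$. Let $U(w)=\mu'w-\frac12w'\Sigma w$ with $\Sigma\succeq\sigma^2I$. If*

$$\Big(\max_iP_{ii}^{-1}-\min_iP_{ii}^{-1}\Big)\,\|P(\mu-\Sigma w)\|\le\sigma^2\|w\|,$$

*then deleting a uniformly random asset does not raise expected $U$.*

For $a=\hat\mu$, the numbers $1-P_{ii}$ are the statistical leverage scores of the assets. The condition holds when these are close enough to equal.

**Proof.** We have $Pw=0$ and $w^{-i}=w-(w_i/P_{ii})P_{\cdot i}$, where $P_{\cdot i}$ is column $i$ of $P$. With $g=P(\mu-\Sigma w)$,

$$U(w)-U(w^{-i})\ge w_ig_i/P_{ii}+\tfrac12\sigma^2w_i^2 .$$

Sum over $i$. Since $\sum_iw_ig_i=0$, we may subtract from each $P_{ii}^{-1}$ the midpoint of their range. The Cauchy–Schwarz inequality completes the proof. □

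## B Proofs

### B.1 Proof of Theorem 1

Equation (5) and Jensen's inequality give (c) ⇒ (b). Taking $U$ linear gives (b) ⇒ (a). From now on assume (a). Part 3 of Assumption 1 is not used until Lemma 4.

Let $X$ have rank $T$ and put $K=XX'$. Equivariance under reflection across the row space of $X$ shows that the portfolio lies in that space. Samples with the same $K$ differ by an orthogonal matrix. We can therefore write

$$w=X'\Psi(K),\qquad w_{N-1}(Y)=Y'\psi(YY').$$

The largest open set on which part 2 of Assumption 1 holds is rotation invariant. Hence $\psi$ and $\Psi$ are continuous and nonzero on an open set $\mathcal O$ of full measure in the positive definite cone.

Suppose that $K$ and all $K-x_ix_i'$ lie in $\mathcal O$. We claim that $w$ is in the convex hull of the $w^{-i}$. Otherwise there are $v$ and $\tau$ with $v'w<\tau<v'w^{-i}$ for all $i$. All these portfolios have in-sample mean one, so $\mu=v-\tau\hat\mu(X)$ satisfies $\mu'w<0<\mu'w^{-i}$. For this fixed $\mu$ the inequalities hold on an open set of samples, which is a reversal.

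Thus $w=\sum_i\pi_iw^{-i}$ for some probabilities $\pi_i$. With $\psi_i=\psi(K-x_ix_i')$, coordinate $j$ of this identity reads

$$\pi_j\,x_j'\psi_j=x_j'\xi,\qquad\text{where }\xi=\sum_i\pi_i\psi_i-\Psi(K).\tag{6}$$

For $K\in\mathcal O$, define the open sets

$$E_K=\{x:xx'\prec K\},\qquad G_K=\{x\in E_K:\ K-xx'\in\mathcal O,\ x'\psi(K-xx')\ne0\},$$

and on $G_K$ let

$$m(x)=\frac{x'\psi(K)}{x'\psi(K-xx')}.$$

For each $\tilde K\in\mathcal O$, the set $\{x:x'\psi(\tilde K)=0\}$ is null. The map $(\tilde K,x)\mapsto(\tilde K+xx',x)$ preserves measure. By Fubini's theorem, $G_K$ has full measure in $E_K$ for almost every $K\in\mathcal O$. Call such $K$ *typical*. Put $n=N-T\ge T+3$.

**Lemma 1 (Mixing weights)** *Let $K\in\mathcal O$ and $K=\sum_{j=1}^nx_jx_j'$ with all $x_j\in G_K$. Then all $m(x_j)\ge0$, and*

$$\sum_{j=1}^nm(x_j)\,\psi(K-x_jx_j')+(T-1)\psi(K)=\Big(\sum_{j=1}^nm(x_j)+T\Big)\Psi(K).\tag{7}$$

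**Proof.** Choose $u_1,\dots,u_T$ that span $\psi(K)^\perp$ and sum to zero. Choose $v$ with $v'\psi(K)=1$. Add $T$ assets with return vectors $\varepsilon(u_l+\delta v)$, where $\varepsilon,\delta>0$. For small $\varepsilon$, equation (6) applies to the resulting $N$ assets. Let $\sigma_l$ denote the probabilities of the added assets.

Divide the equations for the added assets by $\varepsilon$, and let $\varepsilon\to0$ along a sequence on which the probabilities converge. In the limit, $\pi_jx_j'\psi_j=x_j'\xi$ for $j\le n$, and

$$\delta\sigma_l=u_l'\xi+\delta v'\xi,\qquad\xi=\sum_{j\le n}\pi_j\psi_j+\Big(\sum_l\sigma_l\Big)\psi(K)-\Psi(K).$$

Summing the first equation over $l$ gives $\sum_l\sigma_l=Tv'\xi$.

Now let $\delta\to0$, again along a sequence on which the probabilities converge. Then $u_l'\xi=0$ for all $l$, so $\xi=t\psi(K)$ with $t=v'\xi=\sum_l\sigma_l/T\ge0$. It follows that $\pi_j=t\,m(x_j)$ and

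$$1=\sum_j\pi_j+Tt=t\Big(\sum_jm(x_j)+T\Big).$$

Hence $t>0$ and $m(x_j)\ge0$. Dividing the formula for $\xi$ by $t$ gives (7). □

**Lemma 2 (Removing one asset)** *There are symmetric matrices $Q_K\preceq K^{-1}$ and vector-valued quadratic forms $L_K$, continuous in $K\in\mathcal O$, such that $x'L_K(x)\equiv0$ and*

$$(1-x'Q_Kx)\,\psi(K-xx')=\psi(K)-L_K(x)\tag{8}$$

*whenever $K$ and $K-xx'$ lie in $\mathcal O$. In particular, the factor $1-x'Q_Kx$ is positive there.*

**Proof.** Fix a typical $K$, and define $g(x)=m(x)\big(\psi(K-xx')-\Psi(K)\big)$ on $G_K$. By (7), $\sum_jg(x_j)$ is the same for all decompositions of $K$ as in Lemma 1.

*Step 1 (a functional equation).* Let $x,u\in G_K$ with $\tilde K=K-xx'-uu'\succ0$. Let $O$ be the first $T$ rows of a uniformly random orthogonal matrix of size $n-2$. Since $n-2>T$, each column of $\tilde K^{1/2}O$ has a density on $E_K$, so almost surely all columns lie in $G_K$. They complete $x,u$ to a decomposition of $K$. Therefore $m\ge0$ on $G_K$. The same columns complete any other pair with the same sum $xx'+uu'$, so

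$$g(x)+g(u)=g(\alpha x+\beta u)+g(\beta x-\alpha u),\qquad\alpha^2+\beta^2=1,\tag{9}$$

whenever all four arguments lie in $G_K$.

Given $x_0\in E_K$, almost every small $u$ has $u$ and $(x_0\pm u)/\sqrt2$ in $G_K$. With $\alpha=\beta=1/\sqrt2$, equation (9) then expresses $g(x)$ as a function that is continuous near $x_0$. So $g$ extends continuously to $E_K$, and (9) holds whenever $xx'+uu'\prec K$. Approaching zero along a ray on which $x'\psi(K)\neq0$ gives $g(0)=\psi(K)-\Psi(K)$.

*Step 2 (its solution).* Put $\Gamma=g-g(0)$. Taking $u=0$ in (9) shows that $\Gamma$ is even and that $r\mapsto\Gamma(\sqrt r\,x)$ is additive. By continuity, $\Gamma$ is homogeneous of degree two. Taking $\alpha=\beta$ then gives the parallelogram law, so each coordinate of $\Gamma$ is a quadratic form.

Multiply $g=g(0)+\Gamma$ by $x'$ and use the definition of $m$. On $G_K$,

$$(1-m(x))\,x'\Psi(K)=x'\Gamma(x).$$

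If $x'\Gamma(x)\ne0$ at a point of $E_K$ where $x'\Psi(K)=0$, then $m$ would be negative at some nearby points of $G_K$. Hence the cubic $x'\Gamma(x)$ vanishes on that hyperplane, and it factors as $(x'\Psi(K))(x'Q_Kx)$. Thus $m(x)=1-x'Q_Kx$.

Since $m\ge0$ on a dense subset of $E_K=\{x:x'K^{-1}x<1\}$, we have $Q_K\preceq K^{-1}$. Set $L_K(x)=(x'Q_Kx)\Psi(K)-\Gamma(x)$. Then $x'L_K(x)=0$, and (8) holds on $G_K$. By continuity it holds whenever $K-xx'\in\mathcal O$.

*Step 3 (all of $\mathcal O$).* For any $K_0\in\mathcal O$, the set $G_{K_0}$ is open and nonempty. It therefore contains finitely many vectors whose matrices $xx'$ span the symmetric matrices. For these $x$ and typical $K$ near $K_0$,

$$x'Q_Kx=1-\frac{x'\psi(K)}{x'\psi(K-xx')},$$

and $L_K(x)$ is then determined by (8). These expressions are continuous in $K$ near $K_0$. Typical matrices are dense, so $Q$, $L$, and all their stated properties extend to $\mathcal O$. □

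**Lemma 3 (Polynomial form)** *There are a scalar polynomial $\rho$ and a vector polynomial $\nu$ on the symmetric matrices such that:*

- *$\rho(K+sxx')$ and $\nu(K+sxx')$ are affine in $s$, and $x'\nu(K+sxx')$ is constant in $s$;*
- *$\rho>0$ and $\psi=\nu/\rho$ almost everywhere on the positive definite cone.*

*The pair $(\rho,\nu)$ is unique up to a positive constant.*

**Proof.** *Step 1 (local construction).* Consider the continuous one-form $\omega=\operatorname{tr}(Q_K\,dK)$. By (8),

$$x'\psi(K-sxx')=\frac{x'\psi(K)}{1-s\,x'Q_Kx}.\tag{10}$$

Apply this at each point of a segment in $\mathcal O$ with direction $xx'$ on which $x'\psi\ne0$. It shows that $\omega=-d\log|x'\psi|$ along the segment.

Fix $K_0\in\mathcal O$. Choose a basis of the symmetric matrices consisting of matrices $xx'$ with $x'\psi(K_0)\ne0$. In these coordinates, choose an open box $\mathcal U\subset\mathcal O$ around $K_0$ on which all these $x'\psi$ stay nonzero.

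After rescaling two basis vectors, any coordinate rectangle in $\mathcal U$ has the form $K-sxx'-tuu'$ with $s,t\in[0,1]$. On it, let $\ell_s(t)=x'\psi/u'\psi$. By (8), $\ell_s(t)$ is affine in $t$ and $1/\ell_s(t)$ is affine in $s$. Consequently

$$2\ell_0\ell_1=\ell_{1/2}(\ell_0+\ell_1).$$

View affine functions of $t$ as linear forms in two variables. By unique factorization, $\ell_0+\ell_1$ is proportional to $\ell_0$ or to $\ell_1$, so $\ell_0$ and $\ell_1$ are proportional. Hence $\log|\ell_s(t)|$ is a function of $s$ plus a function of $t$. The integral of $\omega$ around the rectangle is the mixed difference of $\log|\ell_s(t)|$ over its corners, and so it vanishes.

It follows that $\omega=d\log\rho$ on $\mathcal U$ for some positive $C^1$ function $\rho$. Put $\nu=\rho\psi$. By (10) and (8),

$$\rho(K-xx')=\rho(K)(1-x'Q_Kx),\qquad\nu(K-xx')=\nu(K)-\rho(K)L_K(x)\tag{11}$$

within $\mathcal U$, first when $x'\psi(K)\neq0$ and then for all $x$ by continuity. Thus $\rho$ and $\nu$ have the first property within $\mathcal U$. In particular they are affine in each coordinate, so they are polynomials. The first property is a polynomial identity, and therefore holds everywhere.

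*Step 2 (extension).* Call $K$ *matched* if it has a neighborhood in $\mathcal O$ on which $\rho>0$ and $\psi=\nu/\rho$. At a matched $K$, the first property and (8) give (11) for small $x$. Both sides of (11) are polynomials in $x$, so it holds for all $x$. By (8) again, $K-xx'$ is matched whenever it lies in $\mathcal O$.

Every $K$ with $0\prec K\prec K_0$ is obtained from $K_0$ by subtracting $T$ rank-one matrices. If we perturb the starting point slightly within $\mathcal U$, all intermediate matrices lie in $\mathcal O$ for almost every perturbation. Hence almost every $K$ with $0\prec K\prec K_0$ is matched.

If two pairs are matched on a common open set, then by (11) both satisfy $d\log\rho=\omega$ there. So they agree up to a positive constant. The sets $\{0\prec K\prec K_0\}$ with $K_0\in\mathcal O$ overlap pairwise and cover the cone. This proves existence and uniqueness. □

Write $\nu=\sum_{k\ge1}\nu_k$ with $\nu_k$ homogeneous of degree $k-1$. For $Y\in\mathbb R^{T\times k}$, put $\phi_k(Y)=Y'\nu_k(YY')$.

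**Lemma 4 (Small portfolios)** *For a sample with any number of columns,*

$$X'\nu_k(XX')=\sum_{|B|=k}\phi_k(X_B),\tag{12}$$

*and $\phi_k=0$ for $k>T$. Under part 3 of Assumption 1, $\phi_k(X_B)=b_kh_B$ for constants $b_k\ge0$.*

**Proof.** By scaling, each $\nu_k$ inherits the first property in Lemma 3. So $\nu_k(\sum_is_ix_ix_i')$ is affine in each $s_i$ and homogeneous of degree $k-1$. This gives

$$\nu_k\Big(\sum_is_ix_ix_i'\Big)=\sum_{|C|=k-1}\nu_k(X_CX_C')\prod_{i\in C}s_i.\tag{13}$$

Since $x_j'\nu_k(K)=x_j'\nu_k(K-x_jx_j')$, coordinate $j$ of either side of (12) equals the sum of $x_j'\nu_k(X_CX_C')$ over sets $C$ of size $k-1$ that omit $j$. This proves (12).

Next, for every invertible $k\times k$ matrix $A$,

$$\phi_k(YA)=\det(A)^2A^{-1}\phi_k(Y).\tag{14}$$

This is clear for orthogonal $A$, and follows from (13) for diagonal $A$. These matrices generate all invertible ones. If $k>T$, some $YA$ has a zero column. Every coordinate of $\phi_k(YA)$ then vanishes by (13), so $\phi_k=0$. Together with (12), this proves the last sentence of Theorem 1.

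Now impose part 3. Two samples have the same $(\hat\mu,\hat\Sigma)$ exactly when one is $W$ times the other, where $W$ is orthogonal and $W\mathbf 1=\mathbf 1$. Hence $\psi(WKW')=W\psi(K)$. By uniqueness in Lemma 3, $W'\nu(WKW')$ is a positive constant times $\nu(K)$. The constant is one if $W$ is a reflection, and such reflections generate the group. Therefore $\phi_k(Y)$ depends only on the sample moments of $Y$.

The map $Y\mapsto\operatorname{adj}(\hat\Sigma)\hat\mu$ also satisfies (14). It thus suffices to compare the two maps on normal forms.

- If $k<T$, a generic $Y$ can be transformed so that $\hat\Sigma=I$ and $\hat\mu=(\tau,0,\dots,0)'$. Changing the sign of a column $j\ge2$ preserves these moments, so coordinate $j$ of $\phi_k$ is zero. The first coordinate is linear in the first column, hence affine in $\tau$. Changing the sign of that column shows that it is odd in $\tau$. So it equals $b_k\tau$, as required.
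- If $k=T$, a generic $Y$ can be transformed to $I$. The vector $\phi_T(I)=\nu_T(I)$ is fixed by every $W$, so it is a multiple of $\mathbf 1$. At $Y=I$, the vector $\operatorname{adj}(\hat\Sigma)\hat\mu$ is a nonzero multiple of $\mathbf 1$.

Finally, the scaling $\hat\mu'w_{N-1}=1$ gives $\sum_Bb_{|B|}d_B=\rho\ge0$ for all samples. Take $\hat\Sigma=\operatorname{diag}(\theta_1,\dots,\theta_{T-1},0,\dots,0)$, and let $\hat\mu$ be the $T$th coordinate vector. Then $\sum_lb_le_{l-1}(\theta)\ge0$ for all $\theta\ge0$. Sending $k-1$ of the $\theta_j$ to infinity, with the others at zero, gives $b_k\ge0$. □

**Finalizing the proof.** By Lemma 4, $w_{N-1}$ is almost everywhere the fund with $\gamma_k=\binom{N-1}kb_k$.

To find $w_N$, take a typical $K$ with $\rho(K)>0$ and decompose it as in Lemma 1. By (8) and (11), $m(x_j)\psi(K-x_jx_j')=\nu(K-x_jx_j')/\rho(K)$. By (13), $\sum_{j\le n}\nu_k(K-x_jx_j')=(n-k+1)\nu_k(K)$. Since $n+T=N$, equation (7) yields

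$$\Psi(K)\ \propto\ \sum_k(N-k)\,\nu_k(K).$$

So $w_N$ weights $h_B$ in proportion to $(N-k)b_k=N\gamma_k/\binom Nk$, where $k=|B|$. It is the fund with the same $\gamma$. □

### B.2 Proof of Corollary 1

*Part 1.* For a unit-free rule, $\psi(sK)=\psi(K)/s$. By uniqueness in Lemma 3, $\rho(sK)$ is proportional to $\rho(K)$, so $\rho$ is homogeneous. Each $d_B$ has degree $2|B|$ in $X$, so only one $b_k$ is nonzero. Conversely, every $k$-fund is unit-free.

*Part 2.* Let $\theta$ be the $T-1$ nonzero eigenvalues of $\hat\Sigma$, and put $p(\theta)=\sum_kb_ke_{k-1}(\theta)>0$. Up to scale, a fund multiplies the component of $\hat\mu$ in $\ker\hat\Sigma$ by $p$. That component is nonzero when $X$ has rank $T$, so no fund lies in the range of $\hat\Sigma$.

*Part 3.* On the same scale, a fund multiplies the component along eigenvector $j$ by $p|_{\theta_j=0}$. For ridge, the ratio of this multiplier to the one on the kernel is $z/(z+\theta_j)$. Equating the ratios gives $z=p|_{\theta_j=0}/\partial_jp$ almost everywhere. The right side depends only on $\theta_{-j}$. As this holds for every $j$, the penalty is constant.

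*Part 4.* Linear $U$ would give $w=N^{-1}\sum_iw^{-i}$. In the proof of Lemma 1 we could then take $t=\pi_j=1/N$. Hence $m\equiv1$, and $\rho$ is a positive constant. This is impossible, because $\rho=\sum_Bb_{|B|}d_B$ vanishes at $X=0$. □

### B.3 Proof of Theorem 2

*Part 1.* Given a core $B$ of size $k$, each $N$-set containing it has probability $\binom{M-k}{N-k}^{-1}$. Also $\binom Mk\binom{M-k}{N-k}=\binom MN\binom Nk$. So, given $S_N=S$, the core is $B\subseteq S$ with probability proportional to $\gamma_kd_B/\binom Nk$. Hence $P(S_N=S)\propto D_S$ and $w^\gamma_{S_N}=E[v_B\mid S_N]$. Given $S_{N-1}$, the next asset is independent of $B$. The claim follows from the tower property and Jensen's inequality.

*Part 2.* It suffices to treat $\Sigma=rr'$. Let $N\ge T+2$ and condition on $S_N=S$. Let $I$ and $J$ be the last and next-to-last assets added. Then $P(I=i,J=j)\propto D_{S\setminus\{i,j\}}$, which is symmetric in $i$ and $j$. Put

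$$\delta_i=r'(w_{S\setminus i}-w_S),\qquad\delta_{ij}=r'(w_{S\setminus\{i,j\}}-w_S),$$

with value zero on sets of probability zero. By (5), $E\delta_I=0$ and $E[\delta_{IJ}\mid I]=\delta_I$. The second difference of $E(r'w)^2$ over the sizes $N-2,N-1,N$ is therefore

$$E\delta_{IJ}^2-2E\delta_I^2=E(\delta_{IJ}-\delta_I-\delta_J)^2-2E[\delta_I\delta_J].\tag{15}$$

It remains to show that $E[\delta_I\delta_J]\le0$. We use the inequality of Alexandrov (1938) for the mixed discriminant $\mathsf D$, the symmetric multilinear form with $\mathsf D(A,\dots,A)=\det A$. If $Z$ is symmetric and $Y,A_1,A_2,\dots$ are positive semidefinite, then

$$\mathsf D(Y,Z,A_1,\dots)^2\ge\mathsf D(Y,Y,A_1,\dots)\,\mathsf D(Z,Z,A_1,\dots).$$

By (3), the polynomial $f(s)=\sum_{|B|=k}d_B\prod_{i\in S\setminus B}s_i$ is a positive multiple of the mixed discriminant of $N-k$ copies of $V'\operatorname{diag}(s)V$ and $k-1$ copies of $V'\hat\Sigma_SV$. At $s=\iota$ we have $f>0$. The first and second derivatives of $f$ in the direction $\delta$ are positive multiples of $E\delta_I=0$ and of $E[\delta_I\delta_J]$. Apply the inequality with $Y$ the identity and $Z=V'\operatorname{diag}(\delta)V$. It gives $E[\delta_I\delta_J]\le0$, so (15) is nonnegative.

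*Part 3.* The probability that the core is $B$ and the set present at time $q$ is $S\supseteq B$ is proportional to $\lambda^{-|B|}d_B\,q^{|S|-|B|}(1-q)^{M-|S|}$. By (2), $w(q)$ is the conditional mean of $v_B$ given that set. The claims about the mean and about $U$ follow as in part 1.

For convexity, again take $\Sigma=rr'$. Define

$$(G_S,A_S)=\sum_{B\subseteq S}\lambda^{-|B|}q^{|S|-|B|}\,(d_B,\ r'h_B),\qquad F_S=A_S^2/G_S,$$

with $F_S=0$ if $G_S\equiv0$. A dot denotes a derivative in $q$. Then $\dot G_S=\sum_iG_{S\setminus i}$, and likewise for $A_S$. Up to a positive constant, $E(r'w(q))^2=\sum_S(1-q)^{M-|S|}F_S$. Its second derivative is

$$\sum_S(1-q)^{M-|S|}\Big[\ddot F_S-2\sum_i\dot F_{S\setminus i}+\sum_{i\ne j}F_{S\setminus\{i,j\}}\Big].$$

Each bracket is unchanged if a constant multiple of $G$ is subtracted from $A$ throughout. So we may take $A_S=0$ at the given $q$. With $\delta_i$ and $\delta_{ij}$ defined as before, now for ridge portfolios with penalty $q\lambda$, the bracket equals

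$$\sum_{i\ne j}G_{S\setminus\{i,j\}}(\delta_{ij}-\delta_i-\delta_j)^2+2\Big[\frac{(\sum_iG_{S\setminus i}\delta_i)^2}{G_S}-\sum_{i\ne j}G_{S\setminus\{i,j\}}\delta_i\delta_j\Big].$$

By (3), the last square bracket is $-G_S$ times the second derivative of $s\mapsto\log\det\big(V'(\hat\Sigma_S+\lambda\operatorname{diag}s)V\big)$ at $q\iota$ in the direction $\delta$. It is nonnegative because $\log\det$ is concave. □

### B.4 Proof of Theorem 3

Work in $\mathbb R^S$. Let $\mathcal C$ be the set of smaller portfolios in the statement. Penalized minimizers are continuous in the penalty and converge to the least-norm minimizer at zero, so $\mathcal C$ is compact. By separation, it suffices to find, for a dense set of vectors $v$, some $p\in\mathcal C$ with $v'p\le v'w_S^+(z)$.

The space $\mathcal L_0=\ker\hat\Sigma_S\cap a_S^\perp$ has dimension at least $|S|-T\ge1$. Take any $v$ that is not orthogonal to $\mathcal L_0$. Let $z_*$ minimize $v'w_S^+(\cdot)$ over $[0,z]$, and put $o=w_S^+(z_*)$. If some $o_i=0$, then $o=w^+_{S\setminus i}(z_*)\in\mathcal C$ and we are done. So suppose all $o_i>0$.

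*Step 1 (a direction).* We define an inner product space $\mathcal L$, and let $u\in\mathcal L$ represent $v$, meaning that $\langle u,y\rangle=v'y$ for all $y\in\mathcal L$.

- If $z_*=0$, take $\mathcal L=\mathcal L_0$ with the Euclidean inner product. The minimizers of sample variance are the nonnegative points of $o+\mathcal L$. Since $o$ is positive and has least norm, $o\perp\mathcal L$. In particular $o'u=0$.
- If $z_*>0$, take $\mathcal L=a_S^\perp$ with the inner product given by $\hat\Sigma_S+z_*I$. The sign constraints are slack near $z_*$, so the first-order condition is $\langle o,y\rangle=0$ for $y\in\mathcal L$. Differentiating it in the penalty gives $v'\dot o=\langle u,\dot o\rangle=-o'u$. The choice of $z_*$ gives $v'\dot o\le0$, so $o'u\ge0$.

In both cases $u\ne0$ and $o'u\ge0$, so the set $J=\{i:u_i>0\}$ is nonempty. Also, in both cases, if $o+\mathcal L$ contains a nonnegative portfolio that omits asset $i$, then the nearest such portfolio to $o$ is $w^+_{S\setminus i}(z_*)$.

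*Step 2 (a nearest point).* Consider the closed set

$$\mathcal Q=\{y\in\mathcal L:\ o_j+y_j\ge0\text{ for all }j\notin J,\ \text{ and }\ o_i+y_i\le0\text{ for some }i\in J\}.$$

It contains $-su$ for large $s$, and it does not contain zero. Let $y$ be a point of $\mathcal Q$ of least norm. Subtracting a positive multiple of $u$ from $y$ keeps it in $\mathcal Q$. Minimality therefore gives $v'y=\langle u,y\rangle\le0$.

If $o_i+y_i<0$ for some $i\in J$, then shrinking $y$ slightly toward zero would keep it in $\mathcal Q$, which is impossible. Hence $o+y\ge0$, and $o_i+y_i=0$ for some $i\in J$. Every nonnegative portfolio in $o+\mathcal L$ that omits this asset lies in $o+\mathcal Q$. So $o+y$ is the nearest one, and

$$p=o+y=w^+_{S\setminus i}(z_*)\in\mathcal C,\qquad v'p\le v'o\le v'w_S^+(z).\qquad\square$$
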